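\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{Open-Loop Stochastic Games and GANs Training:\\ A Sharp Dynamic Programming Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Mounjid model the tuning of generative adversarial networks (GANs) as a zero-sum stochastic game with open-loop controls, and state a weak dynamic programming principle for its upper value. One of the two inequalities in that statement is false. This paper proves a sharp replacement. For games driven by a process with independent increments, the principle holds on the original state space, at all stopping times and without test functions, up to an error bounded by the lack of concavity of the reward in the control of the maximizer. The bound is attained. In particular, the principle is exact for nonconvex--concave games. This requires no saddle point, no Isaacs condition and no continuity in the state, but it does require noise. For diffusions, the same bound controls the distance to the viscosity solution of the Isaacs equation, and concavity may be replaced by well-posedness of the best response.

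For the learning rate game of GANs, the open-loop value need not solve the Isaacs equation. The error is at most quadratic in the width of the clipping interval, and it vanishes once the learning rate of the discriminator carries a large enough quadratic penalty.
\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \citep{Good} are trained by running two stochastic gradient algorithms against each other: the discriminator pushes an objective up and the generator pushes it down. The outcome depends heavily on the two learning rates. \citet{GM} treat these rates as the controls of a zero-sum stochastic differential game. Both controls are open-loop, that is, adapted to the driving noise, and the quantity of interest is the upper value
\begin{equation}\label{Eq:V}
V(t,x)=\inf_{\beta}\sup_{\alpha}J(t,x;\alpha,\beta),\qquad J(t,x;\alpha,\beta)=\E\big[f\big(X^{\alpha,\beta}_{t,x}(T)\big)\big].
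\end{equation}
Their analysis rests on their Theorem 1, which asserts the dynamic programming principle (DPP)
\begin{equation}\label{Eq:DPP}
V(t,x)=\inf_{\beta}\sup_{\alpha}\E\big[V\big(\tau^{\alpha,\beta},X^{\alpha,\beta}_{t,x}(\tau^{\alpha,\beta})\big)\big]
\end{equation}
in the weak form of \citet{BT}. In that form the equality is split into two inequalities, and $V$ on the right is replaced by semicontinuous test functions.

The open-loop formulation is delicate. The DPP is classical for nonanticipative or feedback strategies \citep{FS,BL,BY,Sirbu}. For open-loop controls, \citet{PTZ} point out that it fails in general, and that the upper and lower values may differ under the Isaacs condition; see also \citet{LZZ}. Section \ref{sec:Ex} gives a simple game that meets the hypotheses of \citet[Theorem 1]{GM} and violates its second inequality. The question is therefore how much of \eqref{Eq:DPP} is true.

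The positive answers we know of rely on special structure. \citet{SWW} solve the linear-quadratic inf--sup problem through Riccati equations. \citet{KS} show for deterministic games that, locally in the initial data, the inf--sup problem is solved by an open-loop saddle point. The work closest in spirit to ours is the stochastic program synthesis of \citet{KK}, where an auxiliary noise turns the value of a deterministic game, in particular a linear game with convex cost, into an open-loop value. A different remedy is to enlarge the state to a probability measure, as \citet{CS} do for a deterministic game with a blind player.

\paragraph{Our work.} This paper keeps the value \eqref{Eq:V} and its state space. Let
\begin{equation}\label{Eq:rho}
\rho(t,x)=\sup\Big\{\sum_i p_iJ(t,x;\alpha_i,\beta)-J\Big(t,x;\sum_ip_i\alpha_i,\beta\Big)\Big\},
\end{equation}
where the supremum runs over all $\beta$ and all finite convex combinations of controls $\alpha_i$. Theorem \ref{Theo:DPP} shows that, for every family of stopping times,
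\[
V(t,x)-\rho(t,x)\le\inf_{\beta}\sup_{\alpha}\E\big[V\big(\tau^{\alpha,\beta},X^{\alpha,\beta}_{t,x}(\tau^{\alpha,\beta})\big)\big]\le V(t,x).
\]
Thus \eqref{Eq:DPP} is exact as soon as $J$ is concave in $\alpha$. The dynamics may be nonlinear and may jump, the horizon is arbitrary, and no convexity is asked of the minimizer. The lower bound is attained. In addition, every game can be made to lose almost all of $\rho$ by a side payment that leaves $\rho$ unchanged (Proposition \ref{Prop:Sharp}).

For diffusions, Proposition \ref{Prop:Visco} shows that $V$ lies within $\rho$ of the viscosity solution of the Isaacs equation. It also proves \eqref{Eq:DPP} without concavity when the best response of the maximizer is well posed. Propositions \ref{Prop:LR} and \ref{Prop:Fail} apply these results to the learning rate game.

Since Theorem \ref{Theo:DPP} replaces a false statement, its hypotheses differ from the original ones in both directions. Continuity of the reward in $(t,x)$ is dropped. In exchange, the actions of the maximizer form a compact convex set, the reward is continuous in the controls, and the noise on a short time interval is atomless and has little effect on the reward. The last two conditions hold for Lipschitz diffusions with compact action sets, degenerate or not.

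Several ingredients are borrowed. The quantity \eqref{Eq:rho} is the one used by \citet{AE} to bound duality gaps. Drawing a mixed strategy step by step goes back to \citet{Kuhn}, and compactness arguments for strategies to \citet{VL}. That uniqueness of optimizers can stand in for convexity in a minimax theorem is a theme of \citet{Ricceri}.

\paragraph{Notations.}
\begin{itemize}
\item The maximizer uses $\alpha$, the minimizer uses $\beta$, and $\nu=(\alpha,\beta)$. The argument $(t,x)$ is omitted when it is fixed.
\item $U(t,x;\beta)=\sup_\alpha J(t,x;\alpha,\beta)$. A control $\alpha$ is an $\epsilon$-best response to $\beta$ if $J(\alpha,\beta)\ge U(\beta)-\epsilon$.
\item $[n]=\{1,\dots,n\}$, and $P:Q=\mathrm{Tr}[P^\top Q]$ for matrices $P$ and $Q$.
\item $C$ is a constant that does not depend on the controls and may change from line to line.
\end{itemize}

\section{Open-Loop Games: Concavity and Noise}\label{sec:Ex}

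One small game shows the roles of concavity and of noise. Let $T=2$, let both controls take values in $[-1,1]$, and let the state $X=(a,z)$ start from the origin and follow
\[
da(s)=2(1-s)^+\alpha_s\,ds,\qquad dz(s)=2(s-1)^+\beta_s\,ds.
\]
The controls are adapted to a Brownian motion $W$, which does not enter the dynamics. The maximizer chooses $a\in[-1,1]$ before time $1$, and the minimizer chooses $z\in[-1,1]$ after time $1$. Only the values of $f$ on $[-1,1]^2$ matter, and we extend $f$ to a bounded Lipschitz function.

\paragraph{Counterexample.} Take $f(a,z)=a^2+az$. Against any $\beta$, the controls $\alpha\equiv1$ and $\alpha\equiv-1$ earn $1$ on average, while $\beta\equiv0$ concedes at most $1$. Hence $V(0,0)=1$. On the other hand $V(1,(a,0))=a^2-|a|$, so
\[
\inf_\beta\sup_\alpha\E\big[V(1,X(1))\big]=0.
\]
This game is a Lipschitz diffusion game, and $V$ is continuous by Proposition \ref{Prop:Visco}. So $V$ is itself an admissible test function, and the second inequality of \citet[Theorem 1]{GM} fails. In the proof given there, the control that the minimizer uses after the stopping time is selected according to the current state. It then depends on $\alpha$, but it is held fixed when the supremum over $\alpha$ is taken.

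Here $\rho(0,0)$ is the largest variance of a distribution on $[-1,1]$, which is $1$. The error in \eqref{Eq:DPP} is thus exactly $\rho(0,0)$.

\paragraph{Concavity without noise.} Now take $f(a,z)=-a^2+az-z^2$, so that $\rho(0,0)=0$. We have $V(1,(a,0))=-a^2-|a|-1$, and the right side of \eqref{Eq:DPP} at time $1$ equals $-1$. If $W$ is removed, the controls are deterministic and
\[
V(0,0)=\min_{|z|\le1}\max_{|a|\le1}f(a,z)=-3/4.
\]
Concavity alone therefore does not imply the DPP.

\paragraph{Concavity with noise.} Keep this $f$ and restore $W$. The minimizer can wait until time $1+\delta$ and then play the sign of $W(1+\delta)-W(1)$. Then $\E[az]=0$ for every $\alpha$, and $z^2\to1$ as $\delta\to0$. Hence $V(0,0)=-1$, and \eqref{Eq:DPP} holds at time $1$. Theorem \ref{Theo:DPP} shows that this mechanism works in general.

It does not rely on a saddle point. If the two players move in the opposite order, the theorem still applies, although $\inf_\beta\sup_\alpha J=-3/4$ and $\sup_\alpha\inf_\beta J\le-1$.

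\section{Stochastic Differential Games}

\subsection{Formulation of the Game}

Let $\Omega$ be the space of c\`adl\`ag paths from $[0,T]$ to $\R^m$ that vanish at $0$. Under $\bp$, the canonical process $Y$ has independent increments and is continuous in probability. Put $\cF^t_s=\sigma(Y_r-Y_t:\ t\le r\le s\vee t)$ and $\mathbb F^t=(\cF^t_s)_s$. Let $\cT^t$ be the set of $[t,T]$-valued stopping times of the usual augmentation of $\mathbb F^t$. For $\tau\in\cT^t$, the $\sigma$-field $\cF^t_\tau$ refers to this augmentation.

\paragraph{Controls.} Let $A$ be a compact convex subset of a Euclidean space and $B$ a separable metric space. The sets $\cA_t$ and $\cB_t$ consist of the $\mathbb F^t$-predictable processes on $(0,T]$ with values in $A$ and $B$. Note that $\cA_r\subset\cA_t$ and $\cB_r\subset\cB_t$ for $r\ge t$. In the game started at $t$, controls that agree $ds\otimes\bp$-a.e.\ on $(t,T]$ are identified, and we use the metrics
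\[
\|\alpha-\alpha'\|=\Big(\E\int_t^T|\alpha_s-\alpha'_s|^2ds\Big)^{1/2},\qquad d(\beta,\beta')=\E\int_t^T1\wedge\mathrm{dist}(\beta_s,\beta'_s)\,ds.
\]
Both spaces are separable, and step processes with finitely many values are dense. This gives the following approximation property.
\begin{itemize}
\item[(D)] If an increasing sequence of filtrations generates $\cF^t_s$ at each time $s$, then the controls that are predictable for one of these filtrations are dense.
\end{itemize}

We write $\beta=_\tau\beta'$ if $\beta=\beta'$ holds $ds\otimes\bp$-a.e.\ on $(t,\tau]$. The largest such stopping time is
\[
\varsigma(\beta,\beta')=\sup\{s\in[t,T]:\ \beta=\beta'\text{ Lebesgue-a.e.\ on }(t,s]\}.
\]
The same notation is used for $\alpha$ and $\nu$. A \emph{strategy} is a map $\Gamma:\cB_t\to\cA_t$ such that $\beta=_\tau\beta'$ implies $\Gamma[\beta]=_\tau\Gamma[\beta']$ for all $\tau\in\cT^t$. It is enough to check this for $\tau=\varsigma(\beta,\beta')$.

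Let $I$ be a finite union of intervals $(r,s]$, and let $\omega,\eta\in\Omega$. The path $\omega^{I,\eta}$ has the increments of $\eta$ on $I$ and those of $\omega$ elsewhere. We set $\nu^{I,\eta}(\omega)=\nu(\omega^{I,\eta})$. For $I=(0,\tau(\eta)]$ this is the usual shifted control. It is denoted by $\nu^{\tau,\eta}$ and belongs to $\cA_{\tau(\eta)}\times\cB_{\tau(\eta)}$.

\paragraph{State and values.} For each $(t,x)\in[0,T]\times\R^d$ and $\nu\in\cA_t\times\cB_t$ we are given an $\R^d$-valued process $X^\nu_{t,x}$ on $[t,T]$ that starts at $x$. The function $f$ is Borel. The quantities $J$, $V$ and $\rho$ are defined by \eqref{Eq:V} and \eqref{Eq:rho}, with controls in $\cA_t$ and $\cB_t$. We also need the Elliott--Kalton upper value
\[
v(t,x)=\sup_\Gamma\inf_{\beta\in\cB_t}J(t,x;\Gamma[\beta],\beta).
\]
Clearly $v\le V$.

\subsection{A Sharp Dynamic Programming Principle}

The first assumption is the structural one of \citet{BT} and \citet{GM}, written on the canonical space with the shifted control made explicit.

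\begin{Assumption}\label{Assump:A}
For all $(t,x)$, all $\nu,\nu'\in\cA_t\times\cB_t$ and all $\tau\in\cT^t$:
\begin{enumerate}[label=A.\arabic*]
\item \textbf{Measurability.} The process $X^\nu_{t,x}$ is c\`adl\`ag and adapted to the augmentation of $\mathbb F^t$, and $J(\cdot,\cdot\,;\nu)$ is Borel on $[0,t]\times\R^d$.
\item \textbf{Causality.} If $\nu=_\tau\nu'$, then $X^\nu_{t,x}(\tau)=X^{\nu'}_{t,x}(\tau)$ a.s.
\item \textbf{Consistency.} For $\bp$-a.e.\ $\eta$,
\[
\E\big[f(X^\nu_{t,x}(T))\,\big|\,\cF^t_\tau\big](\eta)=J\big(\tau(\eta),X^\nu_{t,x}(\tau)(\eta);\nu^{\tau,\eta}\big).
\]
\end{enumerate}
\end{Assumption}

Applied with $\tau=\varsigma(\nu,\nu')$, condition A.2 gives
\begin{equation}\label{Eq:local}
X^\nu_{t,x}(T)=X^{\nu'}_{t,x}(T)\quad\text{a.s.\ on the event }\{\nu=\nu'\text{ Lebesgue-a.e.\ on }(t,T]\}.
\end{equation}

\begin{Assumption}\label{Assump:B}
For each $(t,x)$ we have $\sup_\nu\E|f(X^\nu_{t,x}(T))|<\infty$. For each $\beta$ the map $J(\cdot,\beta)$ is continuous, and $\sup_\alpha|J(\alpha,\beta')-J(\alpha,\beta)|\to0$ as $\beta'\to\beta$.
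\end{Assumption}

\begin{Assumption}\label{Assump:C}
The measure $\bp$ is atomless on $\cF^r_s$ whenever $r<s$. For each $(t,x)$ and all times $t\le t_0<\dots<t_{K-1}<T$, the sets $I=\bigcup_k(t_k,t_k+\delta]$ satisfy
\[
\lim_{\delta\to0}\ \sup_\nu\Big|J(\nu)-\int J(\nu^{I,\eta})\,\bp(d\eta)\Big|=0.
\]
\end{Assumption}

The last condition says that the reward changes little if, for a short time, the players watch an independent copy of the noise instead of the true one.

\begin{theo}\label{Theo:DPP}
Let Assumptions \ref{Assump:A}, \ref{Assump:B} and \ref{Assump:C} hold. Then $V$ is Borel, and for each $(t,x)$:
\begin{itemize}
\item There is a strategy $\Gamma$ such that, for all $\beta\in\cB_t$ and all $\tau\in\cT^t$,
\begin{equation}\label{Eq:strategy}
\E\big[V\big(\tau,X^{\Gamma[\beta],\beta}_{t,x}(\tau)\big)\big]\ge V(t,x)-\rho(t,x).
\end{equation}
In particular $v\le V\le v+\rho$.
\item For every family $(\tau^\nu)_\nu$ in $\cT^t$,
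\begin{equation}\label{Eq:main}
V(t,x)-\rho(t,x)\le\inf_{\beta\in\cB_t}\sup_{\alpha\in\cA_t}\E\big[V\big(\tau^\nu,X^\nu_{t,x}(\tau^\nu)\big)\big]\le V(t,x).
\end{equation}
\item If $J(t,x;\cdot,\beta)$ is concave for every $\beta$, then \eqref{Eq:DPP} holds, $V(t,x)=v(t,x)$, and $\Gamma$ attains the supremum that defines $v(t,x)$.
\end{itemize}
\end{theo}

\begin{proof}
(For Theorem \ref{Theo:DPP}). We use Lemmas \ref{Lem:restart} and \ref{Lem:mix} below. The first shows that $V$ is Borel. Fix $(t,x)$.

\emph{Step 1: concave envelope.} The set $\cA_t$ is bounded, closed and convex in $L^2$, hence weakly compact. Let $\hat J(\cdot,\beta)$ be the upper semicontinuous regularization, for the norm topology, of the concave hull of $J(\cdot,\beta)$ on $\cA_t$. It is concave. By \eqref{Eq:rho} and the continuity of $J(\cdot,\beta)$,
\begin{equation}\label{Eq:hat}
J\le\hat J\le J+\rho .
\end{equation}
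The superlevel sets of $\hat J(\cdot,\beta)$ are closed and convex, so this function is weakly upper semicontinuous.

\emph{Step 2: finitely many controls.} Let $F=\{\beta_1,\dots,\beta_n\}\subset\cB_t$. Let $\mathcal N_F$ be the set of $(\alpha_1,\dots,\alpha_n)\in\cA_t^n$ such that
\begin{equation}\label{Eq:compat}
\alpha_i=_{\varsigma(\beta_i,\beta_j)}\alpha_j\qquad\text{for all }i,j.
\end{equation}
These constraints are linear and closed, so $\mathcal N_F$ is convex and weakly compact.

Let $p$ be a probability vector with positive rational entries. Apply Lemma \ref{Lem:mix} to a list in which $\beta_j$ is repeated in proportion to $p_j$. Copies of one control receive the same response, since $\varsigma(\beta_j,\beta_j)=T$. Hence
\[
\max_{\mathcal N_F}\sum_jp_j\hat J(\alpha_j,\beta_j)\ge V .
\]
As $\hat J$ is bounded, this extends to every probability vector $p$. The sum is linear in $p$, and it is concave and upper semicontinuous on the compact convex set $\mathcal N_F$. By the minimax theorem \citep{Sion}, the minimum over $p$ and the maximum over $\mathcal N_F$ commute. So some element of $\mathcal N_F$ satisfies $\hat J(\alpha_j,\beta_j)\ge V$ for all $j$.

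\emph{Step 3: all controls.} The set of all maps $\Gamma:\cB_t\to\cA_t$ is compact for the product of the weak topologies. For a finite set $F$, consider the maps with $(\Gamma[\beta])_{\beta\in F}\in\mathcal N_F$ and $\hat J(\Gamma[\beta],\beta)\ge V$ for all $\beta\in F$. They form a closed set, which is nonempty by Step 2 and decreases as $F$ grows. Some $\Gamma$ therefore lies in all these sets. It is a strategy, and \eqref{Eq:hat} gives
\begin{equation}\label{Eq:guarantee}
J(\Gamma[\beta],\beta)\ge V-\rho\qquad\text{for all }\beta\in\cB_t .
\end{equation}
In particular $v\ge V-\rho$.

\emph{Step 4: stopping times.} Let $R_\tau$ be as in Lemma \ref{Lem:restart}. If $\beta'=_\tau\beta$, then $\Gamma[\beta']=_\tau\Gamma[\beta]$. Hence, for any strategy,
\begin{equation}\label{Eq:RGamma}
R_\tau(\Gamma[\beta],\beta)\ge\inf_{\beta'}J(\Gamma[\beta'],\beta').
\end{equation}
With \eqref{Eq:guarantee} and Lemma \ref{Lem:restart}, this proves \eqref{Eq:strategy} and the left inequality in \eqref{Eq:main}. The choice $\beta'=\beta$ gives $R_\tau(\alpha,\beta)\le U(\beta)$ for all $\alpha$ and $\tau$, which proves the right inequality. The last assertion is the case $\rho(t,x)=0$.
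\end{proof}

The three lemmas below hold under the assumptions of Theorem \ref{Theo:DPP}. The first identifies the right side of the DPP with the value of a restarted game.

\begin{lem}[Restarting]\label{Lem:restart}
The function $V$ is Borel. For all $\nu=(\alpha,\beta)$ and $\tau\in\cT^t$, the variable $V(\tau,X^\nu_{t,x}(\tau))$ is integrable and
\[
\E\big[V(\tau,X^\nu_{t,x}(\tau))\big]=R_\tau(\alpha,\beta):=\inf_{\beta'=_\tau\beta}\ \sup_{\alpha'=_\tau\alpha}J(t,x;\alpha',\beta').
\]
\end{lem}

\begin{proof}
Choose a countable dense set of times that contains $T$. For each $r$ in it, choose countable subsets of $\cA_r$ and $\cB_r$ that are dense for convergence in measure on $(0,T]\times\Omega$. List the chosen controls as $(\alpha_k)$ and $(\beta_l)$, with corresponding times $r_k$ and $r'_l$. Since $Y$ is right-continuous, $\cF^s_u=\bigvee_{r>s}\cF^r_u$ for $s<T$. Property (D) and Assumption \ref{Assump:B} then give
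\begin{equation}\label{Eq:countable}
U(s,y;\tilde\beta)=\sup_{k:\,r_k\ge s}J(s,y;\alpha_k,\tilde\beta)\quad(\tilde\beta\in\cB_s),\qquad V(s,y)=\inf_{l:\,r'_l\ge s}U(s,y;\beta_l).
\end{equation}
For $s=T$ all these terms equal $f(y)$. By A.1, $V$ is Borel.

Put $Z=(\tau,X^\nu_{t,x}(\tau))$. Suppose that a control is switched after $\tau$ to $\alpha_k$, where the index $k$ is $\cF^t_\tau$-measurable and $r_k\ge\tau$. By A.2 this does not change $Z$. By the strong Markov property, the conditional law of $Y$ given $\cF^t_\tau$ at $\eta$ is the law of $\omega\mapsto\omega^{(0,\tau(\eta)],\eta}$. Under this law $\tau$ and $k$ are a.s.\ constant, and $\alpha_k$ ignores the increments before $\tau$. So the shifted control in A.3 is $\alpha_{k(\eta)}$ for a.e.\ $\eta$. The same applies to the minimizer.

Switch first to the pair that maximizes $|J(Z;\alpha_k,\beta_l)|$ among the admissible pairs of a finite list, which includes a pair with $r_k=r'_l=T$. Letting the list grow, we get from A.3, \eqref{Eq:countable} and monotone convergence that $\E|V(Z)|\le\sup_{\nu'}\E|f(X^{\nu'}_{t,x}(T))|<\infty$.

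Next, let $\beta'$ switch from $\beta$ to the first $\beta_l$ with $r'_l\ge\tau$ and $U(Z;\beta_l)\le V(Z)+\epsilon$. For every $\alpha'=_\tau\alpha$, condition A.3 gives $J(\alpha',\beta')\le\E[V(Z)]+\epsilon$. Hence $R_\tau(\alpha,\beta)\le\E[V(Z)]$.

Conversely, let $\beta'=_\tau\beta$. On $\{\tau\le r_k\}$ put $G_k(\eta)=J(Z(\eta);\alpha_k,(\beta')^{\tau,\eta})$. By A.3 this is a conditional expectation, so it is $\cF^t_\tau$-measurable. By \eqref{Eq:countable}, $\sup_{k:\,r_k\ge\tau}G_k\ge V(Z)$. Let $\alpha'$ switch from $\alpha$ to the first $\alpha_k$ with $r_k\ge\tau$ and $G_k\ge V(Z)-\epsilon$. Then $J(\alpha',\beta')\ge\E[V(Z)]-\epsilon$.
\end{proof}

The second lemma says that public lotteries do not help the minimizer, because the noise already provides them. Fix times $t\le t_0<\dots<t_K=T$ and an integer $L$. We call $(t_k,t_{k+1}]$ \emph{step} $k$. A family of controls indexed by $\zeta=(\zeta_0,\dots,\zeta_{K-1})\in[L]^K$ is \emph{causal} if its restriction to $(t,t_0]$ does not depend on $\zeta$, and its restriction to step $k$ depends only on $\zeta_0,\dots,\zeta_k$.

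\begin{lem}[Lotteries]\label{Lem:lottery}
Let $(\beta^\zeta)$ be a causal family in $\cB_t$, equal to $\beta$ on $(t,t_0]$. Put $V'=\inf\{U(\beta'):\ \beta'=_{t_0}\beta\}\ge V$. For each $\epsilon>0$ there is a causal family $(\alpha^\zeta)$ in $\cA_t$ such that
\[
L^{-K}\sum_\zeta J(\alpha^\zeta,\beta^\zeta)\ge V'-\epsilon .
\]
\end{lem}

\begin{proof}
Put $I_k=(t_k,t_k+\delta]$ and $I=\bigcup_{k<K}I_k$, with $\delta$ smaller than each step. As $\delta\downarrow0$, the $\sigma$-fields of the increments of $Y$ on $(t,s]\setminus I$ increase, and by right-continuity they generate $\cF^t_s$. Apply (D) to each of the finitely many pieces of the family. This gives causal families $(\beta^\zeta_\delta)$ that equal $\beta$ on $(t,t_0]$, equal a fixed action on $I$, do not depend on the increments on $I$, and satisfy $\beta^\zeta_\delta\to\beta^\zeta$ as $\delta\to0$.

By Assumption \ref{Assump:C} there is a function $\xi_k$ of the increments on $I_k$ that is uniform on $[L]$. Put $\xi=(\xi_0,\dots,\xi_{K-1})$ and $\tilde\beta(\omega)=\beta_\delta^{\xi(\omega)}(\omega)$. This process is predictable, because $\xi_k$ is used only after $I_k$. Moreover $\tilde\beta=_{t_0}\beta$, so some $\alpha$ satisfies $J(\alpha,\tilde\beta)\ge V'-\epsilon/2$. By construction $\tilde\beta^{I,\eta}=\beta_\delta^{\xi(\eta)}$. The limits in Assumptions \ref{Assump:B} and \ref{Assump:C} are uniform in $\alpha$, so for $\delta$ small enough
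\begin{equation}\label{Eq:resampled}
\int J\big(\alpha^{I,\eta},\beta^{\xi(\eta)}\big)\,\bp(d\eta)\ge V'-\epsilon .
\end{equation}

The control $\alpha^{I,\eta}$ depends on $\eta$ only through its independent blocks of increments $\eta_0,\dots,\eta_{K-1}$ on $I_0,\dots,I_{K-1}$. On step $k$ it uses only $\eta_0,\dots,\eta_k$, and on $(t,t_0]$ it uses none of them. For each $k$ and each $l\in[L]$, draw independently a block $\eta_k^l$ from the law of $\eta_k$ given $\xi_k=l$. Let $\alpha^\zeta$ be $\alpha^{I,\eta}$ with $\eta_k=\eta_k^{\zeta_k}$ for all $k$. Every draw yields a causal family. The mean of $L^{-K}\sum_\zeta J(\alpha^\zeta,\beta^\zeta)$ over the draws is the left side of \eqref{Eq:resampled}, so some draw has the required property.
\end{proof}

The third lemma replaces a hidden initial choice among finitely many controls by public lotteries. Each lottery is held only after the controls concerned have separated.

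\begin{lem}[Hidden choice]\label{Lem:mix}
Let $\beta_1,\dots,\beta_n\in\cB_t$, not necessarily distinct, and let $\epsilon>0$. There are $\alpha_1,\dots,\alpha_n\in\cA_t$ that satisfy \eqref{Eq:compat} and
\[
\frac1n\sum_jJ(\alpha_j,\beta_j)\ge V-\epsilon .
\]
\end{lem}

\begin{proof}
Take $t_k=t+k(T-t)/K$. Put $S_{-1}(j)=[n]$ and, for $0\le k\le K$,
\[
S_k(j)=\{i:\ \beta_i=\beta_j\text{ Lebesgue-a.e.\ on }(t,t_k]\}.
\]
For each $k$ these classes form an $\cF^t_{t_k}$-measurable partition of $[n]$, and the partitions become finer as $k$ grows. Let $\beta'_j$ equal $\beta_{\min S_k(j)}$ on step $k$. It agrees a.e.\ with $\beta_j$ on that step unless $S_{k+1}(j)\ne S_k(j)$, which happens at most $n-1$ times. Thus $d(\beta_j,\beta'_j)\le nT/K$. By Assumption \ref{Assump:B} we can fix $K$ so that
\begin{equation}\label{Eq:delay}
\sup_\alpha|J(\alpha,\beta'_j)-J(\alpha,\beta_j)|\le\epsilon/2\qquad\text{for all }j.
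\end{equation}

Let $L=n!$. For each nonempty $S\subset[n]$ and each partition of $S$, fix a division of $[L]$ into blocks, with one block of size $L|S'|/|S|$ for each cell $S'$. Given $\zeta\in[L]^K$, define random sets as follows. Start from $S^\zeta_{-1}=[n]$. For $0\le k<K$, partition $S^\zeta_{k-1}$ into its classes at time $t_k$, and let $S^\zeta_k$ be the class whose block contains $\zeta_k$. Let $\beta^\zeta$ equal $\beta_{\min S^\zeta_k}$ on step $k$. This family is causal, so Lemma \ref{Lem:lottery} gives a causal family $(\alpha^\zeta)$ with average reward at least $V-\epsilon/2$.

We now invert this construction. Let $D_k(j)\subset[L]$ be the block of $S_k(j)$ in the partition of $S_{k-1}(j)$. For $u\in(0,1)^K$, let $\zeta_k(j,u)$ be the $\lceil u_k|D_k(j)|\rceil$-th element of $D_k(j)$. It is $\cF^t_{t_k}$-measurable, and $S^{\zeta(j,u)}_k=S_k(j)$ by induction on $k$. Fix $\omega$ and draw $(j,u)$ uniformly from $[n]\times(0,1)^K$. The probability that $\zeta(j,u)$ takes a given value $\zeta$ is
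\begin{equation}\label{Eq:uniform}
\frac{|S^\zeta_{K-1}|}{n}\prod_{k=0}^{K-1}\frac{|S^\zeta_{k-1}|}{L\,|S^\zeta_k|}=L^{-K}.
\end{equation}

Put $\alpha^u_j(\omega)=\alpha^{\zeta(j,u)(\omega)}(\omega)$. Since $(\alpha^\zeta)$ is causal, this process is predictable. On the event $\{t_k\le\varsigma(\beta_i,\beta_j)\}$ we have $\zeta_l(i,u)=\zeta_l(j,u)$ for all $l\le k$, so $\alpha^u_i=\alpha^u_j$ on step $k$. Hence $(\alpha^u_j)_j$ satisfies \eqref{Eq:compat} for every $u$.

On the event $\{\zeta(j,u)=\zeta\}$ the pair $(\alpha^u_j,\beta'_j)$ coincides with $(\alpha^\zeta,\beta^\zeta)$. By \eqref{Eq:local}, \eqref{Eq:uniform} and Fubini's theorem,
\[
\int_{(0,1)^K}\frac1n\sum_jJ(\alpha^u_j,\beta'_j)\,du=L^{-K}\sum_\zeta J(\alpha^\zeta,\beta^\zeta)\ge V-\epsilon/2 .
\]
Choose $u$ at which the integrand is at least its mean, and apply \eqref{Eq:delay}.
\end{proof}

\paragraph{Sharpness for every game.} Section \ref{sec:Ex} gave one game in which the lower bound in \eqref{Eq:main} is attained. If path-dependent side payments are allowed, every game comes arbitrarily close. Give the minimizer one more move after time $T$, namely a measurable process $z$ on $(t,T]$ with $|z|\le1$ that may depend on all of $\cF^t_T$. Given $\bar\alpha$, $\bar\beta$ and $M>0$, consider the reward
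\[
J^M(\alpha;\beta,z)=J(\alpha,\beta)+M\,d(\beta,\bar\beta)+M\,\E\int_t^Tz_s\cdot(\alpha_s-\bar\alpha_s)\,ds .
\]
The added terms are affine in $\alpha$, so they do not change $\rho$. The game restarted at $T$, in the sense of Lemma \ref{Lem:restart}, has value $\inf_zJ^M$.

\begin{prop}\label{Prop:Sharp}
Let Assumption \ref{Assump:B} hold. For each $(t,x)$ and $\epsilon>0$ there are $\bar\alpha$, $\bar\beta$ and $M$ such that
\[
\inf_{\beta,z}\sup_\alpha J^M-\inf_\beta\sup_\alpha\inf_zJ^M\ge\rho(t,x)-\epsilon .
\]
\end{prop}

\begin{proof}
(For Proposition \ref{Prop:Sharp}). Choose $\bar\beta$ and $\bar\alpha=\sum_ip_i\alpha_i$ that come within $\epsilon/2$ of the supremum in \eqref{Eq:rho}. Averaging over the $\alpha_i$ cancels the term in $z$, so
\[
\inf_{\beta,z}\sup_\alpha J^M\ge\inf_\beta\Big\{\sum_ip_iJ(\alpha_i,\beta)+M\,d(\beta,\bar\beta)\Big\}.
\]
Taking $\beta=\bar\beta$ and $z$ opposite to $\alpha-\bar\alpha$ gives
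\[
\inf_\beta\sup_\alpha\inf_zJ^M\le\sup_\alpha\Big\{J(\alpha,\bar\beta)-M\,\E\int_t^T|\alpha_s-\bar\alpha_s|\,ds\Big\}.
\]
Since $J$ is bounded and continuous, the right sides tend to $\sum_ip_iJ(\alpha_i,\bar\beta)$ and $J(\bar\alpha,\bar\beta)$ as $M\to\infty$.
\end{proof}

\subsection{Games under Controlled Markov Diffusions}

Now let $Y=W$ be a Brownian motion, let $B$ be compact, and let
\begin{equation}\label{Eq:sde}
dX(s)=b(s,X(s),\alpha_s,\beta_s)\,ds+\sigma(s,X(s),\alpha_s,\beta_s)\,dW(s).
\end{equation}
The coefficients are continuous, and Lipschitz in $x$ uniformly in the other variables. The matrix $\sigma$ may be degenerate. The function $f$ is continuous with polynomial growth.

\paragraph{Checking the assumptions.} Conditions A.1 and A.2 and Assumption \ref{Assump:B} follow from pathwise uniqueness and the usual moment and stability estimates. These estimates also show that $J(t,x;\cdot)$ is uniformly continuous on $\cA_t\times\cB_t$. Condition A.3 is the pseudo-Markov property of \citet{CTT}.

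For Assumption \ref{Assump:C}, work on $\Omega\times\Omega$, where $W=\omega$ and $W'=\omega^{I,\eta}$ are Brownian motions in the product filtration. Let $X$ and $X'$ solve \eqref{Eq:sde} with the same control $\nu(W')$, driven by $W$ and by $W'$ respectively. Then
\[
\E[f(X'(T))]=J(\nu),\qquad\E[f(X(T))]=\int J(\nu^{I,\eta})\,\bp(d\eta).
\]
The increments of the two drivers differ only on $I$. Gronwall's lemma gives $\E|X(T)-X'(T)|^2\le C(1+|x|^2)K\delta$, and the moment bounds give the required limit.

So Theorem \ref{Theo:DPP} applies. For Lipschitz $f$, the same estimates allow a compensated Poisson integral in \eqref{Eq:sde}, with a coefficient that meets the above conditions in $L^2$ of the L\'evy measure. For the consistency property in that case see \citet[Section 5]{BT}.

\paragraph{The Isaacs equation.} Return to \eqref{Eq:sde} and let $f$ be Lipschitz. For $a\in A$ and $c\in B$ put
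\[
\mathcal L^{a,c}\varphi=b(\cdot,a,c)\cdot\nabla_x\varphi+\tfrac12(\sigma\sigma^\top)(\cdot,a,c):\nabla^2_x\varphi,
\]
and consider
\begin{equation}\label{Eq:isaacs}
\partial_t\varphi+\min_{c\in B}\max_{a\in A}\mathcal L^{a,c}\varphi=0\quad\text{on }[0,T)\times\R^d,\qquad\varphi(T,\cdot)=f .
\end{equation}
We use two results of \citet{BL}, applied with the time origin at $t$. The Elliott--Kalton value $v$ is the unique continuous viscosity solution of \eqref{Eq:isaacs} with polynomial growth. Every continuous viscosity subsolution with polynomial growth lies below $v$.

We say that the best response is \emph{well posed} at $(t,x)$ if
\[
\lim_{\epsilon\to0}\ \sup\big\{\|\alpha-\alpha'\|:\ \alpha\text{ and }\alpha'\text{ are $\epsilon$-best responses to a common }\beta\in\cB_t\big\}=0 .
\]

\begin{prop}\label{Prop:Visco}
Let $f$ be Lipschitz. Then:
\begin{itemize}
\item $V$ is continuous, and $v\le V\le v+\rho$, where $v$ is the viscosity solution of \eqref{Eq:isaacs}.
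\item The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $V(t,x)\le\inf_\beta\sup_\alpha\E[V(s,X^\nu_{t,x}(s))]$ for all $x$ and all deterministic times $t\le s$.
\item $V=v$.
\item The DPP \eqref{Eq:DPP} holds for all $(t,x)$ and all families of stopping times.
\end{enumerate}
\item These statements hold if, at each $(t,x)$, either $J$ is concave in $\alpha$ or the best response is well posed.
\end{itemize}
\end{prop}

\begin{proof}
(For Proposition \ref{Prop:Visco}).
\begin{enumerate}
\item The bounds come from Theorem \ref{Theo:DPP}. The functions $J$, $U$ and $V$ are Lipschitz in $x$, uniformly in the other variables. Let $t<s$. For $\beta\in\cB_s$, condition A.3 gives $U(t,x;\beta)\le\sup_\alpha\E[U(s,X^\nu_{t,x}(s);\beta)]$. Hence $V(t,x)\le V(s,x)+C(1+|x|)\sqrt{s-t}$. The right inequality in \eqref{Eq:main} gives the matching lower bound. So $V$ is continuous with linear growth.

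\item Assume (i). Let $\varphi\ge V$ be smooth with bounded derivatives, and equal to $V$ at $(t,x)$ with $t<T$. Such test functions suffice, since $V$ has linear growth. For the constant control $\beta\equiv c$, statement (i) and It\^o's formula give
\[
0\le\sup_\alpha\E\big[\varphi(t+h,X^{\alpha,c}_{t,x}(t+h))\big]-\varphi(t,x)\le h\big(\partial_t\varphi+\max_a\mathcal L^{a,c}\varphi\big)(t,x)+o(h).
\]
As $c$ is arbitrary, $V$ is a subsolution of \eqref{Eq:isaacs}. Hence $V\le v$, and (ii) follows. If (ii) holds, apply \eqref{Eq:RGamma} to nearly optimal strategies for $v$. Lemma \ref{Lem:restart} and the right inequality in \eqref{Eq:main} then give (iii). Clearly (iii) implies (i).

\item We check (i) at a given $(t,x)$. The concave case is Theorem \ref{Theo:DPP}, so suppose that the best response is well posed. The cases $s=t$ and $s=T$ are trivial. Fix $s\in(t,T)$ and $\beta$, and let $V'\ge V$ be as in Lemma \ref{Lem:lottery} with $t_0=s$. For $L\ge2$, choose $\beta_0=_s\beta$ with $U(\beta_0)\le V'+L^{-2}$, and an $L^{-2}$-best response $\alpha_0$ to $\beta_0$.

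Let $\beta_1=_s\beta$ be arbitrary. Apply Lemma \ref{Lem:lottery} with $K=1$ to the lottery that selects $\beta_1$ on outcome $1$ and $\beta_0$ otherwise. We obtain controls $\alpha^1,\dots,\alpha^L$ that agree on $(t,s]$ and satisfy
\[
J(\alpha^1,\beta_1)+\sum_{l=2}^LJ(\alpha^l,\beta_0)\ge LV'-1/L .
\]
Each term of the sum is at most $V'+L^{-2}$, so $J(\alpha^1,\beta_1)\ge V'-2/L$. Since $J(\alpha^1,\beta_1)$ is bounded, some $\alpha^l$ with $l\ge2$ is a $C/L$-best response to $\beta_0$. By well-posedness, $\|\alpha^l-\alpha_0\|\to0$ as $L\to\infty$, uniformly in $\beta_1$.

Let $\alpha'$ equal $\alpha_0$ on $(t,s]$ and $\alpha^1$ afterwards. Then $\|\alpha'-\alpha^1\|\le\|\alpha_0-\alpha^l\|$. By uniform continuity, $J(\alpha',\beta_1)\ge V'-o(1)$ uniformly in $\beta_1$. Thus $R_s(\alpha_0,\beta)\ge V-o(1)$, and Lemma \ref{Lem:restart} gives (i).\qedhere
\end{enumerate}
\end{proof}

\paragraph{Affine dynamics.} If $b$ and $\sigma$ are affine in $(x,a)$ for each $(s,c)$, then $X$ is affine in $\alpha$. In that case $\rho$ is at most the supremum of $\sum_ip_if(x_i)-f(\sum_ip_ix_i)$ over all convex combinations in $\R^d$. The DPP is then exact for every concave $f$, however the control of the minimizer enters the coefficients.

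\section{Analysis of the Adaptive Learning Rate}

In the learning rate game of \citet{GM}, the parameters $q=(w,\theta)$ of the discriminator and the generator follow
\begin{equation}\label{Eq:gan}
\left\{\begin{array}{l}
dw(s)=\alpha_s\big(g_w(q(s))\,ds+\sqrt{\bar\eta^w(s)}\,\sigma_w(q(s))\,dW^1(s)\big),\\[1mm]
d\theta(s)=\beta_s\big(-g_\theta(q(s))\,ds+\sqrt{\bar\eta^\theta(s)}\,\sigma_\theta(q(s))\,dW^2(s)\big).
\end{array}\right.
\end{equation}
Here $g$ is the objective, $g_w$ and $g_\theta$ are its partial gradients, and $W^1,W^2$ are independent Brownian motions. The controls multiply the base rates $\bar\eta^w,\bar\eta^\theta$ and are clipped to $A=B=[u^{\min},u^{\max}]$, where $0<u^{\min}<u^{\max}$.

\begin{Assumption}\label{Assump:D}
The base rates are continuous with values in $(0,1]$. The functions $g_w,g_\theta,\sigma_w,\sigma_\theta$ are bounded, with bounded continuous derivatives of first and second order.
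\end{Assumption}

For $\lambda\ge0$ consider the reward
\[
J^\lambda(t,q;\alpha,\beta)=\E\Big[g(q(T))-\frac\lambda2\int_t^T(\alpha_s-1)^2ds\Big].
\]
The original game is the case $\lambda=0$. Treating the integral as one more coordinate of the state puts us in the setting of Proposition \ref{Prop:Visco}. Let $V^\lambda$ be the open-loop upper value, and let $v^\lambda$ be the viscosity solution of
\begin{equation}\label{Eq:ganpde}
v_t+\max_{a\in A}\Big\{a\,g_w^\top v_w+\frac{a^2}2\,\bar\Sigma^w:v_{ww}-\frac\lambda2(a-1)^2\Big\}+\min_{c\in B}\Big\{-c\,g_\theta^\top v_\theta+\frac{c^2}2\,\bar\Sigma^\theta:v_{\theta\theta}\Big\}=0
\end{equation}
with $v(T,\cdot)=g$, where $\bar\Sigma^w=\bar\eta^w\sigma_w\sigma_w^\top$ and $\bar\Sigma^\theta=\bar\eta^\theta\sigma_\theta\sigma_\theta^\top$.

\subsection{Clipping and Penalization}

\begin{prop}\label{Prop:LR}
Let Assumption \ref{Assump:D} hold. There is a constant $\kappa$, depending only on $T$, $u^{\max}$, the dimensions and the bounds in that assumption, such that for all $\lambda\ge0$
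\[
0\le V^\lambda(t,q)-v^\lambda(t,q)\le\tfrac18(\kappa-\lambda)^+(u^{\max}-u^{\min})^2(T-t).
\]
The same quantity bounds the error in the DPP. In particular, for $\lambda\ge\kappa$ the DPP is exact and $V^\lambda$ is the viscosity solution of \eqref{Eq:ganpde}.
\end{prop}

\begin{proof}
(For Proposition \ref{Prop:LR}). Fix $\beta$ and a convex combination $\bar\alpha=\sum_ip_i\alpha_i$. Put $\Theta=\sum_ip_i\|\alpha_i-\bar\alpha\|^2$. Write \eqref{Eq:gan} as $dq=\phi(s,q,\alpha,\beta)\,d(s,W^1,W^2)$, and note that $\phi$ is affine in $\alpha$. Let $q^i$ and $q$ be the solutions for $\alpha_i$ and $\bar\alpha$, and put $\bar q=\sum_ip_iq^i$. Since $\partial_a\phi$ is bounded, the standard $L^2$ estimate bounds $\sum_ip_i\E\sup_s|q^i-q|^2$ by $C\Theta$. Hence
\begin{equation}\label{Eq:spread}
\sum_ip_i\,\E\sup_s|q^i(s)-\bar q(s)|^2\le C\Theta .
\end{equation}

The process $\bar q$ solves the same equation as $q$, with an extra integrand
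\[
r=\sum_ip_i\big[\phi(s,q^i,\bar\alpha,\beta)-\phi(s,\bar q,\bar\alpha,\beta)\big]+\sum_ip_i(\alpha_i-\bar\alpha)\big[\partial_a\phi(s,q^i)-\partial_a\phi(s,\bar q)\big].
\]
The first order terms of the first sum cancel, so $|r|\le C\sum_ip_i|q^i-\bar q|\,(|q^i-\bar q|+|\alpha_i-\bar\alpha|)$. The Minkowski and Cauchy--Schwarz inequalities and \eqref{Eq:spread} give $\E[(\int_t^T|r|^2ds)^{1/2}]\le C\Theta$. The Burkholder--Davis--Gundy inequality in $L^1$, applied on successive short intervals, then gives $\E\sup_s|\bar q-q|\le C\Theta$. Finally,
\[
\sum_ip_ig(q^i(T))-g(q(T))\le C\sum_ip_i|q^i(T)-\bar q(T)|^2+C|\bar q(T)-q(T)|,
\]
and the mean of the right side is at most $\kappa\Theta/2$ for a suitable $\kappa$.

The penalty contributes exactly $-\lambda\Theta/2$ to the difference in \eqref{Eq:rho}. Since $\Theta\le(u^{\max}-u^{\min})^2(T-t)/4$, the stated quantity bounds $\rho$. Theorem \ref{Theo:DPP} and Proposition \ref{Prop:Visco} complete the proof.
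\end{proof}

\subsection{The Game without Penalty}

The penalty cannot be dropped from the last assertion of Proposition \ref{Prop:LR}, even when the noise is nondegenerate.

\begin{prop}\label{Prop:Fail}
Let $w$ and $\theta$ be scalar, and let $\sigma_w=\sigma_\theta=\bar\eta^w=\bar\eta^\theta=1$. For every $T>0$ and every clipping interval there are $k,\epsilon>0$ such that $g(w,\theta)=\epsilon\cos(k(w-\theta))$ gives $V^0(0,0)>v^0(0,0)$.
\end{prop}

\begin{proof}
(For Proposition \ref{Prop:Fail}). As $\epsilon\to0$ with $k$ fixed, the drifts vanish, and $J^0/\epsilon$ converges uniformly in the controls to the reward of the driftless game. So it suffices to find a gap in that game. By Brownian scaling we may take
\[
dZ=\alpha\,dW^1-\beta\,dW^2,\qquad Z(0)=0,\qquad J(\alpha,\beta)=\E[\cos Z(S)],
\]
where $S=k^2T$ is as large as we wish. Write $\ell=u^{\min}$, $u=u^{\max}$ and $\gamma=(\ell^2+u^2)/2$. On functions of $z=w-\theta$ the Isaacs equation reads $\varphi_s+\gamma\varphi_{zz}=0$. Its solution is $\varphi(s,z)=e^{-\gamma(S-s)}\cos z$, so the Elliott--Kalton value is $e^{-\gamma S}$. We show that the open-loop value stays bounded away from $0$ as $S\to\infty$.

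Fix $\beta$, $S\ge3$ and $h\in(0,1]$. Define two responses $\alpha^1,\alpha^2$, with states $Z^1,Z^2$, as follows.
\begin{itemize}
\item On $(0,1]$, take $\alpha^1=\ell$ and $\alpha^2=u$.
\item On $(1,S-h]$, both equal $\sqrt{2\gamma-\beta^2}\in[\ell,u]$.
\item On $(S-h,S]$, take $\alpha^i=\ell$ if $c_i:=\cos Z^i(S-h)>0$, and $\alpha^i=u$ otherwise.
\end{itemize}
By L\'evy's characterization, $Z^i(S-h)=Z^i(1)+G$ for both $i$, where $G$ is centered Gaussian with variance $2\gamma(S-h-1)\ge2\gamma$ and is independent of $\cF^0_1$. Hence $\E[\varphi(S-h,Z^i(S-h))]\ge-e^{-\gamma(S-1)}$. The density of $G$ modulo $2\pi$ has a positive lower bound depending only on $\gamma$, and $Z^2(1)-Z^1(1)=(u-\ell)W^1(1)$. Therefore
\[
\E\big[\min(|c_1|,|c_2|)\,\mathbf 1_{\{c_1c_2<0\}}\big]\ge m_0>0,
\]
where $m_0$ depends only on $\ell$ and $u$.

On the last interval $\E|\varphi(s,Z^i(s))-c_i|\le C\sqrt h$, so It\^o's formula gives
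\[
J(\alpha^i,\beta)\ge\frac12\,\E\int_{S-h}^S\big(2\gamma-(\alpha^i_s)^2-\beta_s^2\big)c_i\,ds-Ch^{3/2}-e^{-\gamma(S-1)},
\]
with $C$ depending only on $\ell$ and $u$. The integrand equals $(u^2-\beta_s^2)|c_i|$ if $c_i>0$, and $(\beta_s^2-\ell^2)|c_i|$ otherwise. It is nonnegative. On $\{c_1c_2<0\}$ the two integrands add up to at least $(u^2-\ell^2)\min(|c_1|,|c_2|)$. Averaging over $i$ yields
\[
U(\beta)\ge\tfrac14(u^2-\ell^2)m_0h-Ch^{3/2}-e^{-\gamma(S-1)}\qquad\text{for every }\beta .
\]
It remains to choose $h$ small and then $S$ large.
\end{proof}

\paragraph{Consequences for GANs training.}
\begin{itemize}
\item The objective in Proposition \ref{Prop:Fail} meets the hypotheses of \citet[Proposition 2]{GM}, so the identification of the open-loop value with the viscosity solution made there does not hold in general. By Proposition \ref{Prop:Visco}, the weak DPP fails for this game as well.
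\item Clipping limits the error. By Proposition \ref{Prop:LR}, the Isaacs equation gives the open-loop value up to a term quadratic in $u^{\max}-u^{\min}$.
\item A large enough penalty on the learning rate of the discriminator removes the error altogether. The generator needs no penalty, and $g$ need not be convex or concave in either variable.
\end{itemize}

\end{document}
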